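# Locally Responsive Routing in Dynamical Flow Networks: Intermediate Resilience Is NEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-resilience of a dynamical flow network is the least magnitude of a disturbance that brings its asymptotic throughput below a fraction $\alpha$ of the inflow. For locally responsive routing policies on acyclic networks, Como, Savla, Acemoglu, Dahleh and Frazzoli characterized the best achievable value by a minimum cut at $\alpha=0$ and by a linear program at $\alpha=1$. We show that no efficiently computable characterization exists at any value in between. For every $\alpha\in(0,1)$ there is an $\varepsilon>0$ such that approximating the best $\alpha$-resilience of locally responsive policies within a factor $1+\varepsilon$ is NEXP-hard, even if the required throughput may be lowered to $\alpha-\varepsilon$. This holds for lightly loaded networks of depth ten with identical links. It follows, with no complexity assumption, that such an approximation needs time $2^{s^{\Omega(1)}}$ on inputs of size $s$, and that it admits polynomial-size certificates in neither direction. For unit inflow and exponential flow functions, we also determine the best $\alpha$-resilience combinatorially, up to an additive term linear in the number of links. This yields a matching NEXP upper bound when that term is small compared with the gap.

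## I. Introduction

Dynamical flow networks model traffic that accumulates on links and is split at nodes according to the congestion observed there. In the framework of [1], the network is acyclic and carries a single commodity. Each node sees only the densities on its outgoing links. An adversary lowers the flow functions of the links, and the $\alpha$-resilience is the effort it needs to push the throughput below a fraction $\alpha$ of the inflow.

The theory is complete at the two extremes, where *locally responsive* policies are optimal among distributed ones. The best weak resilience, which is the limit $\alpha\downarrow0$, equals the min-cut capacity [1]. The strong resilience, $\alpha=1$, equals the minimum node residual capacity of the limit flow, and maximizing it is a linear program [2]. The definition in [1] covers every $\alpha\in[0,1]$, so one may hope for a formula joining these two. We prove that the best resilience of locally responsive policies is intractable at every intermediate $\alpha$, even approximately.

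Como, Lovisari and Savla [3] computed the resilience curve of a locally responsive policy in an example. They also showed that the optimal curve is given by cuts when nodes may throttle their incoming links; see also the survey [4]. Without such flow control, adding capacity can reduce resilience [5]. For static networks, maximum robust flow and rerouting after several failures are NP-hard [6], [7]. For local forwarding of single packets, perfect resilience is coNP-complete to verify [8] and can be synthesized in polynomial time whenever it is achievable [9]. We know of no earlier complexity bound for intermediate resilience.

NEXP-hardness is familiar from multi-prover proofs [10] and from decentralized Markov decision processes, where it persists under approximation [11], [12]. In those problems the input specifies the questions put to the agents and the test applied to their answers. Here the input is a graph. The adversary is constrained only by a budget, and the only test is the total throughput. The main work is to make such an adversary ask legitimate questions. We use probabilistically checkable proofs (PCPs) of proximity [13]–[15] and the digit encoding of subset sum [16]. Encoding a hard constraint in a product of two decisions with imperfect recall is in the spirit of [17].

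Our contributions are: (i) a combinatorial description of the best $\alpha$-resilience of locally responsive policies, for exponential flow functions and up to an additive error; (ii) NEXP-completeness of its approximation, with constant slack in both the magnitude and the throughput; (iii) the resulting unconditional lower bounds.

Section II recalls the model and introduces splitting rules. Section III states the main results, which are proved in Sections IV and V. Section VI concludes.

We write $\mathcal E_v^+$ for the set of links leaving a node $v$, $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $c(F)=\sum_{e\in F}c_e$. NEXP is the class of problems solvable nondeterministically in time $2^{\mathrm{poly}(s)}$.

## II. Dynamical flow networks and their resilience

### A. Dynamical flow networks

A topology is an acyclic multigraph $(\mathcal V,\mathcal E)$ with a unique origin $0$ and a unique destination $n$. A *flow function* is a continuously differentiable, strictly increasing, bounded map $\mathbb R_+\to\mathbb R_+$ that vanishes at $0$ and has bounded derivative. Its supremum is its *capacity*.

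**Definition 1 (Standard network).** A standard network has inflow $\lambda_0=1$ and flow functions
$$\mu_e(\rho)=c_e\,(1-\exp(-\rho/c_e)),$$
with integer capacities $c_e\ge2$.

These are instances of [1, Example 1]. A distributed policy $\mathcal G$ gives each node $v\neq n$ a probability vector $G^v(\rho^v)$ on $\mathcal E_v^+$, which depends on the densities $\rho^v$ on those links. The dynamics are
$$\dot\rho_e=\lambda_vG^v_e(\rho^v)-f_e,\qquad f_e=\mu_e(\rho_e),\qquad e\in\mathcal E_v^+,\tag{1}$$
where $\lambda_v$, for $v\ne0$, is the total flow on the links entering $v$.

**Definition 2 (Locally responsive policy [1]).** A distributed policy is locally responsive if each $G^v$ is continuously differentiable and has the following properties.

- **(a)** $\partial G^v_e/\partial\rho_j\ge0$ for $j\neq e$.
- **(b)** Let $\emptyset\ne\mathcal J\subsetneq\mathcal E_v^+$. If the densities outside $\mathcal J$ diverge and those in $\mathcal J$ converge, then $G^v$ converges to a probability vector supported on $\mathcal J$. This vector is a continuously differentiable function of the limit densities.

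### B. Perturbations and resilience

An *admissible perturbation* replaces each $\mu_e$ in (1) by a flow function $\tilde\mu_e\le\mu_e$. Its *magnitude* is $\delta=\sum_e\delta_e$, where $\delta_e=\sup(\mu_e-\tilde\mu_e)$. We use the following facts about locally responsive policies. They hold for arbitrary flow functions [1, Theorem 1 and Lemmas 2, 3, 5].

- **(F1)** The flow converges to a limit $f^*$ that does not depend on the initial densities. Let $\lambda_v^*$ be the limit inflow of $v$. On $\mathcal E_v^+$, the vector $f^*$ is the limit flow of (1) at node $v$ alone, with constant input $\lambda_v^*$, from any initial condition.
- **(F2)** If a constant input $\lambda$ is smaller than the total capacity of $\mathcal E_v^+$, the densities at $v$ converge to a finite $\rho^*$, and $f_e^*=\lambda G_e^v(\rho^*)$. Otherwise $v$ is *saturated*: each outgoing flow converges to its capacity.

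In particular, the limit outflow of a node never exceeds its limit inflow. Hence $f_e^*\le1$ and $\lambda_v^*\le1$.

**Definition 3 (Resilience).** For $\alpha\in(0,1]$, the $\alpha$-resilience $\gamma_\alpha(\mathcal G)$ of a locally responsive policy is the infimum magnitude of the admissible perturbations for which $\lambda_n^*<\alpha$. We set
$$\Gamma_\alpha=\sup\{\gamma_\alpha(\mathcal G):\ \mathcal G\text{ locally responsive}\}.$$

By (F1), this agrees with [1, Definition 6] for every initial flow.

### C. Splitting rules

**Definition 4 (Splitting rule).** A splitting rule $p$ assigns to each node $v$ and each $D\subsetneq\mathcal E_v^+$ a probability vector $p^v(D)$ on $\mathcal E_v^+$ that vanishes on $D$. We put $p^v(\mathcal E_v^+)=0$. The rule is *monotone* if
$$p^v_e(D)\le p^v_e(D')\qquad\text{whenever }D\subseteq D'\text{ and }e\notin D'.$$

Given a set $F$ of *failed* links, send one unit of flow from the origin and split it at each node $v$ according to $p^v(F\cap\mathcal E_v^+)$. Let $T(p,F)$ be the amount that reaches $n$. We call $c(F)$ the *cost* of $F$, and define
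$$\kappa_\alpha(p)=\min\{c(F):T(p,F)<\alpha\},\qquad K_\alpha=\max_{p\text{ monotone}}\kappa_\alpha(p).$$

**Lemma 1.** Declare some links *protected*. A monotone rule given only on the sets $D$ that contain no protected link extends to a monotone rule.

*Proof.* Let $D^\circ$ be the unprotected part of $D$. For $e\notin D$, put
$$p_e(D)=p_e(D^\circ)+|\mathcal E_v^+\setminus D|^{-1}\sum_{j\in D\setminus D^\circ}p_j(D^\circ).$$
Both terms are nondecreasing in $D$. ∎

The following elementary bound gives a point of comparison.

**Proposition 1.** If $C$ is the min-cut capacity, then $(1-\alpha)C\le K_\alpha\le C$.

*Proof.* Failing a minimum cut gives the upper bound. For the lower bound, let $p(\emptyset)$ split in proportion to a maximum flow, and extend it by Lemma 1. Without failures, link $e$ carries at most $c_e/C$. By monotonicity, a path that avoids $F$ carries at least as much flow as it did without failures. Hence $T(p,F)\ge1-c(F)/C$. ∎

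## III. Main results and discussion

The first result eliminates the dynamics.

**Theorem 1 (Combinatorial description).** For every standard network and every $\alpha\in(0,1]$,
$$K_\alpha-2|\mathcal E|\le\Gamma_\alpha\le K_\alpha+3|\mathcal E|.$$

*Proof.* See Section IV. ∎

A splitting rule ignores the amount of flow entering a node, whereas a policy can normally infer that amount from the densities. Upstream nodes could therefore send it information by modulating their flows. The upper bound says that this is of essentially no use. The perturbations of [1] can rescale a flow function at low densities at small cost, and this hides the inflow exactly.

**Definition 5 (Gap problem).** An instance of $\mathrm{Res}(\alpha,\varepsilon)$ is a standard network together with an integer $\gamma\ge6|\mathcal E|/\varepsilon$. It is a *yes*-instance if $\Gamma_\alpha\ge(1+\varepsilon)\gamma$, and a *no*-instance if $\Gamma_{\alpha-\varepsilon}\le\gamma$. One of the two is promised to hold.

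**Theorem 2 (Intermediate resilience is NEXP-complete).** For every $\alpha\in(0,1)$ there is an $\varepsilon\in(0,\alpha)$ such that $\mathrm{Res}(\alpha,\varepsilon)$ is NEXP-complete under polynomial-time many-one reductions. Hardness holds for networks in which every link has capacity $12|\mathcal E|$ and every path has at most ten links.

*Proof.* See Section V. ∎

**Corollary 1.** Let $\alpha$ and $\varepsilon$ be as in Theorem 2.

1. For some $a>0$, no algorithm running in time $O(2^{s^a})$ on standard networks of size $s$ always returns a number in $(\Gamma_\alpha/(1+\varepsilon),\,\Gamma_{\alpha-\varepsilon}]$.
2. No language in $\mathrm{NP}\cup\mathrm{coNP}$ contains all yes-instances and excludes all no-instances.

*Proof.* Comparing the returned number with $\gamma$ solves the gap problem. By the time hierarchy theorem [18], some language in NEXP cannot be decided in time $O(2^s)$. It reduces to the gap problem in polynomial time, which proves the first claim.

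A language as in the second claim would give $\mathrm{NEXP}\subseteq\mathrm{NP}$ or $\mathrm{NEXP}\subseteq\mathrm{coNP}$. The latter implies $\mathrm{NP}=\mathrm{coNP}$, and hence the former. This contradicts the nondeterministic time hierarchy theorem [18]. ∎

At $\alpha=0$ and $\alpha=1$, the optimum is certified by a cut or by a dual solution of a linear program. Corollary 1 rules out every efficiently checkable analogue in between. A constant is also the right order for the hardness factor. By Proposition 1 and Theorem 1, the min-cut capacity approximates $\Gamma_\alpha$ within $1/(1-\alpha)$, up to the additive term.

The theorems concern the optimum over locally responsive policies. We make no claim about the optimum over all distributed policies. The constant $\varepsilon$ obtained below is extremely small.

## IV. Proof of Theorem 1

The theorem follows from two lemmas, one for each inequality.

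**Lemma 2 (From rules to policies).** For every monotone rule $p$ there is a locally responsive policy with $\gamma_\alpha(\mathcal G)\ge\kappa_\alpha(p)-2|\mathcal E|$.

*Proof.* Choose continuously differentiable nondecreasing maps $\chi_e:\mathbb R_+\to[0,1]$ that vanish wherever $\mu_e\le c_e-1$ and equal $1$ at all large densities. Let $\pi_D(\rho^v)$ be the probability of obtaining $D$ when each $e\in\mathcal E_v^+$ is selected independently with probability $\chi_e(\rho_e)$. Define
$$G^v_e=\sum_{D\subsetneq\mathcal E_v^+}\pi_D\,p^v_e(D)+\pi_{\mathcal E_v^+}\frac{\exp(-\rho_e)}{\sum_{j\in\mathcal E_v^+}\exp(-\rho_j)}.$$

Adding a link $j\neq e$ to the random set never lowers the share of $e$. If $e\notin D$, this is monotonicity, and if $e\in D$, the share was zero. The last fraction also increases with $\rho_j$. This proves Property (a). When the densities outside $\mathcal J$ are large, only sets containing $\mathcal E_v^+\setminus\mathcal J$ have positive probability. The last fraction then converges to its analogue on $\mathcal J$. This proves Property (b).

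Consider a perturbation with $\delta<\kappa_\alpha(p)-2|\mathcal E|$. Form a random set $F$ as follows. Include all links leaving saturated nodes. Include every other link independently with probability $\chi_e(\rho_e^*)$.

Every link that can be included has $\delta_e\ge c_e-2$. Indeed, at a saturated node its perturbed capacity is $f_e^*\le1$. At any other node, $\delta_e\ge\mu_e(\rho_e^*)-f_e^*\ge c_e-2$. Thus $c(F)<\kappa_\alpha(p)$ and $T(p,F)\ge\alpha$ with probability one.

By (F2), $f_e^*\ge\lambda_v^*\,\mathbb E[p_e^v(F\cap\mathcal E_v^+)]$ for all $e\in\mathcal E_v^+$. A path visits each node at most once, and the sets $F\cap\mathcal E_v^+$ are independent. Summing over paths gives $\lambda_n^*\ge\mathbb E[T(p,F)]\ge\alpha$. ∎

**Lemma 3 (From policies to rules).** For every locally responsive policy there is a monotone rule with $\gamma_\alpha(\mathcal G)\le\kappa_\alpha(p)+3|\mathcal E|$.

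*Proof.* Fix $\eta\in(0,1)$ and put $\nu(\rho)=2(1-\exp(-\rho/2))$. For $D\subseteq\mathcal E_v^+$, let $\nu^D_e=\eta\nu$ if $e\in D$, and $\nu_e^D=\nu$ otherwise. If $D$ is a proper subset, these functions have total capacity at least $2$. So (F2), with unit input, provides a density vector $r^D$ such that
$$G^v_e(r^D)=\nu_e^D(r_e^D),\qquad e\in\mathcal E_v^+.\tag{2}$$
For $e\notin D$ we have $\nu(r^D_e)\le1$, and hence $r_e^D<2$.

We claim that $r^D\le r^{D'}$ whenever $D\subseteq D'\subsetneq\mathcal E_v^+$. Otherwise the set $\mathcal K=\{e:r^D_e>r_e^{D'}\}$ is nonempty. By Property (a), raising densities in $\mathcal K$ and lowering the others cannot increase $\sum_{e\in\mathcal K}G_e^v$. Yet (2) gives
$$\sum_{e\in\mathcal K}G^v_e(r^D)>\sum_{e\in\mathcal K}\nu_e^D(r_e^{D'})\ge\sum_{e\in\mathcal K}G_e^v(r^{D'}),$$
a contradiction.

It follows from (2) that $G_e^v(r^D)\le G_e^v(r^{D'})$ for $e\notin D'$, and that $G^v_e(r^D)\le2\eta$ for $e\in D$. Along a suitable sequence $\eta\to0$, the vectors $G^v(r^D)$ therefore converge to a monotone rule $p$.

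Take $F$ with $T(p,F)<\alpha$ and $c(F)=\kappa_\alpha(p)$. We build a perturbation in topological order. When node $v$ is reached, its limit inflow $\lambda=\lambda_v^*\le1$ is already determined. Put $D=F\cap\mathcal E_v^+$.

- If $\lambda=0$, leave the outgoing links unchanged. Their limit flows vanish.
- If $\lambda>0$ and $D=\mathcal E_v^+$, put $\tilde\mu_e=\eta\nu$. The limit flows are at most $2\eta$.
- Otherwise put $\tilde\mu_e=\lambda\eta\nu$ for $e\in D$. For $e\notin D$, put $\tilde\mu_e(0)=0$ and $\tilde\mu_e'=(1-\psi)\lambda\nu'+\psi\mu_e'$. Here $\psi:\mathbb R_+\to[0,1]$ is continuous, vanishes on $[0,2]$, and equals $1$ on $[3,\infty)$.

Since $0<\nu'\le\mu_e'\le1$, this perturbation is admissible, and $\delta_e\le3$ for $e\notin F$. Its magnitude is therefore at most $c(F)+3|\mathcal E|$.

In the third case, multiplying (2) by $\lambda$ shows that $r^D$ is an equilibrium for the input $\lambda$. By (F1), $f_e^*=\lambda G_e^v(r^D)$. Thus the limit splitting ratios do not depend on $\lambda$. By induction over the nodes, $\lambda_n^*\to T(p,F)<\alpha$ along the chosen sequence. ∎

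## V. Proof of Theorem 2

We reduce from 3-colorability of a graph $H$ whose vertices are the binary strings of a given length and whose adjacency relation is given by a Boolean circuit. This problem is NEXP-complete [19]. We may assume that $H$ is undirected, has no loops, and has an edge.

A vertex of $H$ will be shown to a node as a pattern of failures on its outgoing links, and the node will answer with a splitting ratio. We first work in an auxiliary network in which the adversary also selects one of fifteen linear scores. We then implement these scores by throughput alone.

### A. Encoding the edges

An *exact-one constraint* is a triple of Boolean variables, not necessarily distinct. It is satisfied when exactly one of its three entries equals $1$.

**Lemma 4.** There are a rational $d\in(0,1)$ and an integer $A\ge1$ with the following property. There are sets $X_x\subseteq[m]$, indexed by the vertices of $H$, such that $|X_x\setminus X_y|\ge dm$ for $x\neq y$. One can construct in polynomial time $M$ exact-one constraints, on variables that include $\xi_1,\dots,\xi_m,\xi'_1,\dots,\xi'_m$, such that:

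1. For every ordered edge $(x,y)$, some satisfying assignment makes $\xi$ and $\xi'$ the indicator vectors of $X_x$ and $X_y$.
2. If an assignment violates a fraction $\varphi$ of the constraints, then there is an edge $(x,y)$ such that $\xi$ and $\xi'$ differ from these indicator vectors in at most $A\varphi m$ places each.

*Proof.* Take an explicit binary linear code of constant relative distance [20], and append to each codeword its complement. Let $X_x$ be the support of the word encoding $x$. A circuit of polynomial size recognizes the pairs $(X_x,X_y)$ that encode edges.

Dinur's assignment tester [15] maps a circuit, in polynomial time, to a list of two-variable constraints on its inputs and on auxiliary variables over a fixed alphabet. Every accepted input extends to a satisfying assignment. Every assignment violates a fraction of the constraints that is at least an absolute constant times the relative distance of its input part from the accepted inputs.

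Apply this tester and write the auxiliary variables in binary. Every Boolean relation is a projection of the solution set of a system of exact-one constraints [21]. Replace each constraint by such a system, of bounded size and with fresh auxiliary variables. This loses only a constant factor in the violated fraction. ∎

Fix the absolute constants
$$\vartheta=\frac{d^2}4,\qquad\sigma=\frac{\vartheta^2}{64},\qquad\tau=\frac{\sigma}{8A+5},\qquad\zeta=\tau^2.$$

### B. A network with scores

In this subsection and the next, link costs are positive rationals or infinite. Links of infinite cost are *protected* and never fail.

**Modes and exits.** A *mode* is a pair $\omega=(t,r)$, with *type* $t\in\{0,1,2,3,4\}$ and $r\in\mathbb Z_3$. The auxiliary network has one source and 21 terminal nodes, called *exits*. They are $\mathrm{null}$, $+$, $-$, $h_1,h_2,h_3$, and one exit named $\omega$ for each mode.

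**Checkers and readers.** There is one *checker* node for each exact-one constraint. There are also *reader* nodes $a_k$ and $b_k$ for $k=1,2,3$. The following links are protected:

- from the source to every checker and to every $a_k$;
- from every checker to $+$ and to $-$;
- from $a_k$ to $b_k$, and from $b_k$ to $h_k$;
- from every reader to $\mathrm{null}$.

These nodes also have outgoing links of finite cost, called *sensors*. Each checker has three sensors of cost $1/M$, indexed by $\mathbb Z_3$. Each $a_k$ has $m$ sensors of cost $1/m$, and each $b_k$ has $m$ sensors of cost $\tau/m$.

**Labels.** In mode $(t,r)$, each sensor is labelled by a variable or by one of the constants $0,1$, as follows. The entries of each constraint are indexed by $\mathbb Z_3$.

| Type | Sensor $j$ of a checker | Sensor $i$ of $a_k$ | Sensor $i$ of $b_k$ |
|---|---|---|---|
| $t=0$ | $1$ if $j=r$, otherwise $0$ | $0$ | $0$ |
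| $t=1,2,3$ | entry $j+r$ of its constraint | $\xi_i$ | $\xi'_i$ if $k=t$, otherwise $0$ |
| $t=4$ | entry $j+r$ of its constraint | $\xi_i$ | $\xi_i$ |

The *budget* $g_\omega$ is the total cost of the sensors whose label in mode $\omega$ is not $0$. In the three rows it equals $1$, $6+\tau$ and $6+3\tau$, respectively.

**Guards.** Each sensor ends at a node of its own, which has one protected outgoing link for each mode $\omega$. This link leads to $\mathrm{null}$ if the sensor's label in mode $\omega$ is $0$, to exit $\omega$ if it is $1$, and to a node $(\omega,u)$ if it is the variable $u$.

The node $(\omega,u)$ has a protected link to $\mathrm{null}$ and a link to exit $\omega$, called its *guard*. The cost of the guard is the total cost of the sensors labelled $u$ in mode $\omega$. To keep flow away from exit $\omega$, the adversary must thus fail either this guard or all of those sensors, at the same price.

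**Scores.** Send one unit of flow from the source. Let $\lambda_j$ be the amount reaching exit $j$, and put $\Delta=\lambda_+-\lambda_-$. The score in mode $\omega=(t,r)$ is
$$S=\sigma+\frac{480}{\tau}\lambda_\omega+
\begin{cases}
-32A\Delta,&t=0,\\
32A\Delta-\lambda_{h_t},&t=1,2,3,\\
32A\Delta+\lambda_{h_1}+\lambda_{h_2}+\lambda_{h_3}-\vartheta,&t=4.
\end{cases}\tag{3}$$
Every node other than an exit has a protected outgoing link, so $\sum_j\lambda_j=1$. Hence $S=\sum_jQ_{j\omega}\lambda_j$ for a rational matrix $Q$ that does not depend on $H$.

The terms of (3) have separate roles. The term $\lambda_\omega$ rewards the routers when the failures are inconsistent with the labels. The term $\Delta$ lets the checkers gain from violated constraints, and type $0$ prevents them from gaining otherwise. The remaining terms test a coloring.

**Lemma 5.** If $H$ is not 3-colorable, then for every splitting rule there are a mode $\omega$ and a set $F$ with $c(F)\le g_\omega$ and $S\le-\sigma$.

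*Proof.* Suppose that some rule has $S>-\sigma$ for all such pairs. Given a mode $\omega$ and an assignment of the variables, fail the sensors whose labels have value $1$, and the guards of the nodes $(\omega,u)$ with $u=0$. This costs exactly $g_\omega$ and makes $\lambda_\omega=0$.

For types $t\ne0$, use the satisfying assignment of an edge $(x,y)$. Then, for every type including $0$, each checker has exactly one failed sensor. That sensor takes each of the three positions once as $r$ varies. The inflows of the checkers do not depend on the failures. Consequently the average of $\Delta$ over $r$ is a number $\Delta_0$ that depends on neither the type nor the edge. Averaging (3) for type $0$ gives $32A\Delta_0<2\sigma$.

Let $q_k(x)$ be the flow from $a_k$ to $b_k$ when the failed sensors of $a_k$ are $X_x$. Let $s_k(y)$ be the fraction of its inflow that $b_k$ sends to $h_k$ when its failed sensors are $X_y$. Averaging (3) for the other types gives, for every edge $(x,y)$,
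$$q_k(x)s_k(y)<4\sigma\quad(k=1,2,3),\qquad\quad\sum_kq_k(x)s_k(x)>\vartheta-4\sigma\ge\tfrac34\vartheta.\tag{4}$$

Give each non-isolated vertex $x$ a color $k$ with $q_k(x)s_k(x)>\vartheta/4$. Both factors are at most $1$, so both exceed $\vartheta/4$. An edge with both ends of color $k$ would have $q_k(x)s_k(y)>\vartheta^2/16=4\sigma$, contrary to (4). Hence $H$ is 3-colorable. ∎

**Lemma 6.** If $H$ is 3-colorable, then some monotone rule has $S\ge0$ for every mode $\omega$ and every $F$ with $c(F)\le g_\omega+\zeta$.

*Proof.* Fix a proper coloring. For $D\subseteq[m]$, define
$$\theta_k(D)=\max_{x\text{ of color }k}\big(d-|X_x\setminus D|/m\big)_+,$$
where an empty maximum is zero. Then $\theta_k(\emptyset)=0$, and adding an element to $D$ increases $\theta_k$ by an amount in $[0,1/m]$. Moreover, $\theta_k(X_x)$ equals $d$ if $x$ has color $k$, and $0$ otherwise.

Use the following rule.

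- The source sends $1/4$ to each $a_k$ and $1/(4M)$ to each checker.
- A reader $a_k$ or $b_k$ whose failed sensors are $D$ gives the share $1/m$ to each surviving sensor and $|D|/m-\theta_k(D)$ to $\mathrm{null}$. It gives $\theta_k(D)$ to its link towards $b_k$ or $h_k$, respectively.
- A checker gives $1/4$ to each surviving sensor. With $0,1,2,3$ failed sensors, its shares to $(+,-)$ are $(\frac14,0)$, $(\frac14,\frac14)$, $(\frac12,\frac14)$, $(\frac58,\frac38)$.
- The head of each sensor splits equally among its fifteen links.
- A node $(\omega,u)$ sends everything through its guard if the guard survives, and to $\mathrm{null}$ otherwise.

This rule is monotone, and Lemma 1 extends it to failures of protected links. Under it, $16\Delta$ is the fraction of checkers whose number of failed sensors differs from one.

Fix $\omega$ and $F$. Assign the value $0$ to a variable $u$ if the guard of $(\omega,u)$ has failed, and the value $1$ otherwise. Call a sensor *missing* if its label has value $1$ and it survives. Call it *surplus* if its label has value $0$ and it has failed. Introduce the following quantities:

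- $U$ is the total cost of the missing sensors at the checkers and the nodes $a_k$;
- $U_k$ is the fraction of the sensors of $b_k$ that are missing;
- $Y$ is the total cost of all surplus sensors;
- $q_k$ is the inflow of $b_k$, and $P=U+\sum_kq_kU_k$.

The failed guards of mode $\omega$ cost as much as the sensors whose labels are variables of value $0$. Therefore $c(F)\ge g_\omega-U-\tau\sum_kU_k+Y$, and so
$$Y\le U+\tau\sum_kU_k+\tau^2,\qquad\quad U+Y\le2P+4\tau.\tag{5}$$

A surviving sensor of a checker or of $a_k$ carries at least $1/16$ of its cost. A surviving sensor of $b_k$ carries $q_k/m$. Each missing sensor passes $1/15$ of its flow to exit $\omega$. Hence
$$\lambda_\omega\ge P/240.\tag{6}$$

At most a fraction $U+Y$ of the checkers have a missing or surplus sensor. For type $0$, this gives $-32A\Delta\ge-2A(U+Y)$.

For the other types, let $\varphi$ be the fraction of violated constraints, and let $(x,y)$ be the edge provided by Lemma 4. Then
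$$32A\Delta\ge2A\varphi-2A(U+Y),\qquad\big|q_k-\theta_k(X_x)/4\big|\le U+Y+A\varphi.\tag{7}$$

Suppose that $t=4$, and let $k$ be the color of $x$. The node $b_k$ sends at least the fraction $d-U_k-A\varphi$ to $h_k$. By (7),
$$\lambda_{h_k}\ge q_kd-P-A\varphi\ge\vartheta-(U+Y)-P-2A\varphi.$$

Suppose that $t=k\in\{1,2,3\}$. If $x$ does not have color $k$, then $\lambda_{h_k}\le q_k\le U+Y+A\varphi$. Otherwise $y$ does not have color $k$, so $\theta_k(X_y)=0$. In this mode $U_j=0$ for $j\neq k$. By (5), the fraction of surplus sensors at $b_k$ is at most $Y/\tau\le U/\tau+U_k+\tau$. Thus
$$\lambda_{h_k}\le q_k\,(U/\tau+U_k+\tau+A\varphi)\le P/\tau+\tau+A\varphi.$$

Substitute these bounds and (6) into (3). The terms in $\varphi$ have a nonnegative sum. In every case we obtain
$$
\begin{aligned}
S&\ge\sigma+\frac{2P}{\tau}-(2A+1)(U+Y)-\frac P\tau-\tau\\
&\ge\sigma-(8A+5)\tau+P\Big(\frac1\tau-4A-2\Big)\ge0,
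\end{aligned}
$$
where the second inequality uses (5). ∎

### C. Replacing scores by throughput

**Lemma 7.** For every $\alpha\in(0,1)$ there are constants $\gamma^*,\varepsilon_1>0$ and a polynomial-time construction of a topology with link costs, such that:

1. If $H$ is 3-colorable, some monotone rule has $T(p,F)\ge\alpha$ whenever $c(F)\le\gamma^*+\zeta$.
2. Otherwise, every rule has a set $F$ with $c(F)\le\gamma^*$ and $T(p,F)<\alpha-\varepsilon_1$.

*Proof.* Choose positive integers $R_0,R$ such that $R_0Q$ has integer entries of absolute value at most $R$. Number the exits $j=1,\dots,21$, and put
$$\nu_{j\omega}=R-R_0Q_{j\omega}\in\{0,\dots,2R\},\qquad\sigma'=R_0\sigma/R.$$
Then
$$\sum_j\lambda_j\frac{\nu_{j\omega}}{2R}=\frac12-\frac{R_0S}{2R}.\tag{8}$$
We shall arrange for (8) to be the fraction of the auxiliary network's flow that is lost.

*Gates.* Give exit $j$ protected links to $2R$ new nodes, called its *bins*, each of weight $(2R+1)^{j-1}$. Let $W=2(2R+1)^{21}$. For each mode $\omega$, add a *selector* node of weight
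$$W-\sum_j\nu_{j\omega}(2R+1)^{j-1}.$$
Bins and selectors are called *gates*.

The bins together weigh less than $W/2$, and each selector weighs more than $W/2$. By uniqueness of expansions in base $2R+1$, a set of gates has weight exactly $W$ if and only if it consists of one selector $\omega$ and $\nu_{j\omega}$ bins of each exit $j$.

Each gate has a protected link to a common *drain* node, and a *main link* to the destination. Put $B=\sum_\omega g_\omega+2$. The main link of a bin of weight $w$ costs $Bw$. The main link of selector $\omega$, of weight $w$, costs $Bw-g_\omega$. A gate is *closed* if its main link has failed.

*Tokens.* Let $\beta=\min\{\alpha,1-\alpha\}/2$. Choose a large integer $N$ such that $L=\lfloor(1-\alpha)N\rfloor$ satisfies
$$(1-\alpha)N-L\le\beta\sigma'/4,\qquad\min\{L,N-L\}\ge\beta N.\tag{9}$$
Such $N$ can be taken arbitrarily large. If $\alpha$ is rational, use multiples of its denominator. Otherwise use the density of the fractional parts of $(1-\alpha)N$.

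The origin has protected links to $N$ *token* nodes. Each token has a single outgoing link, of cost $\Theta=BW+2$. Of these links:

- two lead to the source of the auxiliary network;
- $w$ lead to each gate of weight $w$;
- $L-W-1$ lead to the drain;
- the rest lead to the destination.

This is possible for $N$ large. The drain has a single link, to the destination, of cost $L\Theta$. Put $\gamma^*=L\Theta+BW$, so that $\gamma^*+\zeta<(L+1)\Theta$. All these constants depend only on $\alpha$. We measure the *loss* by $N(1-T)$.

*Proof of 1.* Use the rule of Lemma 6 in the auxiliary network. Split equally at the origin and at the exits. Let each gate use only its main link unless it is closed. By Lemma 1, this defines a monotone rule. Let $c(F)\le\gamma^*+\zeta$.

If the drain's link survives, flow is lost only at tokens. At most $L$ of their links can fail, so the loss is at most $L$.

If the drain's link fails, the remaining budget is at most $BW+\zeta<\Theta$, so no token link fails. Let $w$ be the total weight of the closed gates. Closing them costs at least $B(w-1)+2$, so $w\le W$. The loss is
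$$(L-W-1)+w+2\ell,$$
where $\ell\le1$ is the fraction of the auxiliary network's flow that reaches closed gates.

If $w<W$, the loss is at most $L$. If $w=W$, the closed gates determine a mode $\omega$ and cost $BW-g_\omega$. The failures in the auxiliary network then cost at most $g_\omega+\zeta$. By Lemma 6 and (8), $\ell\le1/2$, and the loss is again at most $L$. In all cases $T\ge1-L/N\ge\alpha$.

*Proof of 2.* Fix a rule. Let $l_i/N$ be the share that the origin sends to token $i$, and put
$$Z=\sum_i(l_i-1)_+=\sum_i(1-l_i)_+.$$
We consider two attacks.

The first fails the links of the $L$ tokens with largest $l_i$. If all of these have $l_i\ge1$, their total excess over $1$ is at least $LZ/N$. Otherwise the other $N-L$ tokens all have $l_i<1$. Their total deficit is then at least $(N-L)Z/N$, and it equals the net excess of the first $L$. By (9), the loss is at least $L+\beta Z$.

For the second attack, take the mode $\omega$ and the failure set given by Lemma 5. Also fail the drain's link, close selector $\omega$, and close the $\nu_{j\omega}$ bins that receive the largest shares from each exit $j$. The total cost is at most $\gamma^*$.

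The $L-1$ tokens that feed the drain or a closed gate lose all their flow. By (8), the two tokens feeding the source lose at least the fraction $(1+\sigma')/2$. If all $l_i$ were $1$, this would give a loss of at least $L+\sigma'$. The actual loads reduce this bound by at most $Z$.

Since $\max\{\beta Z,\sigma'-Z\}\ge\beta\sigma'/2$, one of the two attacks causes a loss of at least $L+\beta\sigma'/2$. By (9), it gives $T\le\alpha-\beta\sigma'/(4N)$. Take $\varepsilon_1=\beta\sigma'/(8N)$. ∎

### D. Completion of the proof

**Hardness.** Put
$$\varepsilon=\min\{\varepsilon_1,\ \alpha/2,\ \zeta/(2\gamma^*+1)\}.$$
Give the protected links the finite cost $\gamma^*+1$. Lemma 7 is unaffected, since no set of cost at most $\gamma^*+\zeta$ contains such a link.

All costs are now bounded by a constant. Choose an integer $I=O(mM)$ that is a common denominator of the costs and of $\zeta$, and satisfies $\varepsilon I\gamma^*\ge1$. Replace each link of cost $c$ by $Ic$ parallel links of cost $1/I$.

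Both parts of Lemma 7 persist. For the first, regard an original link as failed when all its copies have failed, and divide its share equally among its surviving copies. This preserves monotonicity. For the second, fail whole bundles and add up the shares within each bundle.

Now give every link the capacity $12|\mathcal E|$, which multiplies all costs by $12|\mathcal E|I$. Put
$$\gamma=12|\mathcal E|I(\gamma^*+\zeta/4).$$
This is an integer, and $\varepsilon\gamma\ge6|\mathcal E|$. Since $I\zeta\ge1$, Theorem 1 and Lemma 7 give the following.

If $H$ is 3-colorable, then
$$\Gamma_\alpha\ge12|\mathcal E|I(\gamma^*+\zeta)-2|\mathcal E|\ge12|\mathcal E|I(\gamma^*+3\zeta/4)\ge(1+\varepsilon)\gamma.$$
Otherwise,
$$\Gamma_{\alpha-\varepsilon}\le12|\mathcal E|I\gamma^*+3|\mathcal E|\le\gamma.$$

A longest path visits the origin, a token, the source, $a_k$, $b_k$, the head of a sensor, a node $(\omega,u)$, an exit, a gate, the drain and the destination. It has ten links.

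**Membership in NEXP.** By Theorem 1 and $\varepsilon\gamma\ge6|\mathcal E|$, a yes-instance has a monotone rule with $T(p,F)\ge\alpha$ for all $F$ of cost at most $\gamma+2|\mathcal E|$. In a no-instance, every monotone rule has such an $F$ with $T(p,F)<\alpha-\varepsilon$.

Fix a rational $\alpha'\in(\alpha-\varepsilon,\alpha)$. Guess a rule whose entries have polynomially many bits. Check that it is monotone, and that $T(p,F)\ge\alpha'$ for all these $F$. This takes exponential time and always rejects a no-instance.

It remains to see that this precision suffices for a yes-instance. Mix its rule, with weight $\eta$, with the rule that splits equally among the surviving links. The monotonicity inequalities with $D\neq D'$ then hold with margin at least $\eta/|\mathcal E|^2$. Round the entries to multiples of $1/\lceil2|\mathcal E|^2/\eta\rceil$, preserving sums and zeros. The resulting rule is monotone, and each $T(p,F)$ has changed by at most $2\eta|\mathcal V|$. Taking $\eta=(\alpha-\alpha')/(2|\mathcal V|)$ completes the proof of Theorem 2. ∎

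## VI. Conclusion

The characterizations of weak and strong resilience in [1], [2] cover the only two values of $\alpha$ at which the best resilience of locally responsive policies can be computed in polynomial time. At every other value it is NEXP-hard to approximate within some constant factor, already on acyclic networks of bounded depth with identical links. Two questions remain open. One is the best factor achievable in polynomial time, which lies between $1+\varepsilon$ and essentially $1/(1-\alpha)$. The other is whether the same hardness holds for the optimum over all distributed policies.

## References

[1] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part I: Locally responsive policies and weak resilience," arXiv:1102.1107, 2011.

[2] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Robust distributed routing in dynamical flow networks – Part II: Strong resilience, equilibrium selection and cascaded failures," arXiv:1103.4893, 2011.

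[3] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," arXiv:1308.1993, 2013.

[4] G. Como, "On resilient control of dynamical flow networks," arXiv:1701.03614, 2017.

[5] A. Y. Yazicioglu, M. Roozbehani, and M. A. Dahleh, "Resilience of locally routed network flows: More capacity is not always better," arXiv:1608.04155, 2016.

[6] Y. Disser and J. Matuschke, "The complexity of computing a robust flow," *Oper. Res. Lett.*, vol. 48, pp. 18–23, 2020.

[7] J. Matuschke, S. T. McCormick, and G. Oriolo, "Rerouting flows when links fail," in *Proc. ICALP*, 2017.

[8] M. Bentert, E. Ceylan-Kettler, V. Hübner, S. Schmid, and J. Srba, "Complexity of perfect and ideal resilience verification in fast re-route networks," arXiv:2601.03934, 2026.

[9] M. Bentert and S. Schmid, "Perfect network resilience in polynomial time," arXiv:2602.03827, 2026.

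[10] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[11] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, 2002.

[12] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein, "The complexity of multiagent systems: The price of silence," in *Proc. AAMAS*, 2003.

[13] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, "Robust PCPs of proximity, shorter PCPs, and applications to coding," *SIAM J. Comput.*, vol. 36, 2006.

[14] I. Dinur and O. Reingold, "Assignment testers: Towards a combinatorial proof of the PCP theorem," *SIAM J. Comput.*, vol. 36, 2006.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

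[17] D. Koller and N. Megiddo, "The complexity of two-person zero-sum games in extensive form," *Games Econ. Behav.*, vol. 4, 1992.

[18] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009, ch. 3.

[19] C. H. Papadimitriou and M. Yannakakis, "A note on succinct representations of graphs," *Inform. Control*, vol. 71, 1986.

[20] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inform. Theory*, vol. 18, 1972.

[21] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.
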